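# HOW LONG MUST ONE LISTEN TO A CODED INTERFERER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies learning in the two-user OR-channel interference game when the opponent uses a code. The opponent draws blocks of $L$ bits independently from an arbitrary unknown distribution. The user observes $n$ blocks and then chooses its own block distribution, with mutual information as its utility. Fix an outage probability below $1/2$ and allow a loss of $\Delta$ bits per block, where $\Delta\to\infty$ and $\Delta/L\to0$. First, we show that the worst-case learning duration of fictitious play is $2^{L-(\gamma+o(1))\sqrt{L\Delta}}$ for an explicit constant $\gamma\approx1.70$, and that no learning rule improves $\gamma$ by more than a factor of two. Next, we consider opponents whose bits are nearly pairwise independent with a given bias. For these we find the exact exponent of the duration needed for a loss of $o(L)$, over all learning rules. Fictitious play attains this exponent, which is about $0.836$ for unbiased bits.

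***Index Terms*—**Learning in games, OR interference channel, fictitious play, sample complexity

## 1. INTRODUCTION

A user sharing a channel with an unknown opponent can observe the opponent before choosing how to transmit. Su and van der Schaar [1] asked how long this observation must last in the OR interference game, and bounded the duration required by fictitious play [2]. Their users send Bernoulli bits and treat interference as noise. An opponent that communicates, however, sends codewords. It may then pay to send fewer ones, so that the receiver sees enough of the interference to cancel it. We ask how much observation is needed to find the best response in this case.

Interference games with codes as strategies [3], and the choice between decoding a random code and treating it as noise [4], have been studied with known codebooks. Learning an input distribution from samples has been studied for additive noise channels [5] and discrete memoryless channels [6][7]. Reference [8] learns a decoding metric and leaves the input distribution to future work. The general capacity-estimation bound of [7] grows with the product of the alphabet sizes, which is $4^L$ for blocks of $L$ bits. Even estimating the entropy of the opponent's block to a small constant error takes $\Theta(2^L/L)$ samples [9][10]. To our knowledge, the duration needed to respond to an unknown code on the OR channel has not been determined.

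We show that it is superpolynomially smaller than $2^L/L$, although its exponent is still one. For a fixed outage probability below $1/2$ and a fixed loss per block, $2^{L-\Theta(\sqrt L)}$ blocks are necessary and sufficient in the worst case. When the tolerated loss tends to infinity but is $o(L)$, Theorem 1 gives the exact constant in the exponent's second term for fictitious play, and gives it within a factor of two for the best rule. Theorem 2 finds a sharp threshold, over all rules, for opponents whose one- and two-bit statistics look Bernoulli. The proofs use the soft-covering estimate of [12] and the moment-matching method of [10][11]. The new ingredients are the analysis of nearly silent inputs and the opponent that attains the resulting bound.

## 2. SYSTEM MODEL

We identify a block with the set of slots in which it is zero. The user's block is $A\subseteq\{1,\dots,L\}$, the opponent's block is $W$, and the OR output is $Z=A\cap W$. The opponent draws its blocks independently from a law $P$. The user's *action* is a law $\mu$ for $A$. Its utility and the best utility, in bits per block, are

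$$U(\mu,P)=I(A;Z),\qquad C(P)=\max_\mu U(\mu,P). \tag{1}$$

The *loss* of $\mu$ is $C(P)-U(\mu,P)$. The receiver is not told which block the opponent drew. We call a value $a$ of $A$ a *pattern*, and write $P_a$ for the law of $W\cap a$.

Logarithms are binary and $h$ is the binary entropy function. Limits are taken as $L\to\infty$. We write $f\ll g$ for $f=o(g)$, and "w.h.p." means with probability tending to one.

For $L=1$, with zero-probabilities $s$ and $w$, the utility is the Z-channel rate of [1]:

$$R(s,w)=h(sw)-s\,h(w),\qquad c(w)=\max_sR(s,w)=\log\left(1+w(1-w)^{(1-w)/w}\right). \tag{2}$$

The function $R$ is concave in $s$, and convex and nondecreasing in $w$. Also $w/2\le R(1/2,w)\le c(w)\le w$ and $R(s,1/2)\le1-s$. The maximum $c_0=c(1/2)=\log(5/4)$ is attained at $s=2/5$.

A receiver that knows the interference obtains $wh(s)$ per slot. Our constants are

$$\theta=\max_{0\le s<1,\ 0\le w\le1}\frac{wh(s)-c(w)}{1-s},\qquad \kappa=\frac{\theta}{4c_0},\qquad \gamma=\kappa^{-1/2}. \tag{3}$$

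Thus $\theta$ is the largest gain from cancellation per transmitted one. The maximum exists and is positive, because the numerator can be positive only when $h(s)>1/2$.

## 3. LEARNING A CODED OPPONENT

The user stays silent for $n$ blocks and observes $W_1,\dots,W_n$. A *learning rule* maps these observations, possibly at random, to an action. Given a tolerable loss $\Delta$ and an outage probability $\delta$, the problem is

$$\min n\quad\text{s.t.}\quad \Pr(\text{loss}>\Delta)\le\delta\ \text{ for every }P. \tag{4}$$

Let $n_{\rm opt}$ be its value over all rules, and $n_{\rm FP}$ its value for fictitious play.

### 3.1. Fictitious Play and Random Codebooks

Fictitious play forms the empirical law $\hat P$ of the observed blocks and takes a maximizer $\hat\mu$ of $U(\cdot,\hat P)$. Our results hold for every way of breaking ties.

**Lemma 1:** Let $s_j=\Pr(j\in A)$ and $w_j=\Pr(j\in W)$.

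(a) $U\le\sum_jw_jh(s_j)$. Moreover, $U\ge\sum_jR(s_j,w_j)$ if $\mu$ is a product law, and $U\le\sum_jR(s_j,w_j)$ if $P$ is a product law.

(b) $U$ is concave in $\mu$ and convex in $P$. If the law of $(A,Z)$ is a mixture with weights $\alpha$, then $I(A;Z)$ is within $H(\alpha)$ of its weighted average over the components.

(c) Two laws of $(A,Z)$ at total variation distance $\epsilon$ give values of $I(A;Z)$ within $\epsilon L+2h(\epsilon)$.

(d) If $\mu$ is optimal for $P$ and $\mu(\mathcal B)=p>0$, then $U(\mu(\cdot|\mathcal B),P)\ge C(P)-\log(1/p)$.

The mixture bound and (c) also hold for conditional mutual informations.

*Proof:* The first bound in (a) follows from $I(A;Z)\le H(Z|W)$. The other two are the standard bounds for independent inputs and for memoryless channels. Concavity and convexity are also standard, and conditioning on the mixture index changes a mutual information by at most $H(\alpha)$. For (c), write both laws as mixtures with a common component of weight $1-\epsilon$.

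For (d), let $Q$ and $Q'$ be the output laws of $\mu$ and $\mu(\cdot|\mathcal B)$. Optimality gives $D(P_a\|Q)=C(P)$ on the support of $\mu$ [13, Thm. 4.5.1]. Averaging gives $C(P)=U(\mu(\cdot|\mathcal B),P)+D(Q'\|Q)$, and $Q'\le Q/p$. ■

Suppose $n\ge2^{\sqrt L}$. For any function of $W$ and any set $\mathcal Z$ of its values, Cauchy–Schwarz and McDiarmid's inequality [14] give

$$\sum_{z\in\mathcal Z}|\hat P(z)-P(z)|\le\sqrt{|\mathcal Z|/n}+L^{-4}, \tag{5}$$

except with probability $\exp(-nL^{-8}/2)$. Hence (5) holds w.h.p. for $2^{O(L)}$ choices at once.

Let $\mu^*$ be optimal for $P$. Convexity gives $\mathbb E\,U(\mu^*,\hat P)\ge C(P)$. By Lemma 1(c), one sample changes $U(\mu^*,\hat P)$ by $O((L+\log n)/n)$. McDiarmid's inequality therefore gives, w.h.p.,

$$C(P)-U(\hat\mu,P)\le U(\hat\mu,\hat P)-U(\hat\mu,P)+1/L. \tag{6}$$

A *random codebook* of size $N$ with base $\pi$ is the empirical law of $N$ independent draws from $\pi$. With $W\sim\pi$, let $\imath_a=-\log\pi_a(W\cap a)$. For a given action, let $\imath(Z)=-\log\Pr(Z)$ and $\imath(Z|W)=-\log\Pr(Z|W)$, also computed under $\pi$.

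**Lemma 2:** Let $\pi$ be a product law with marginals $\pi_j$, let $N\ge2^{\sqrt L}$, and fix an action $\mu^\circ$. W.h.p., the random codebook $G$ has its one- and two-slot marginals within $L^{-3}$ of those of $\pi$, and

$$U(\mu,G)\le\sum_jh(s_j\pi_j)-\sum_a\mu(a)\,\mathbb E\min\{\imath_a,\log N\}+3\quad\text{for every }\mu, \tag{7}$$

$$U(\mu^\circ,G)\ge\mathbb E\min\{\imath(Z)-\log N,\ \imath(Z|W)\}-2. \tag{8}$$

*Proof:* The marginals follow from (5). Fix an action and let $H_G(Z)$ be the output entropy under $G$. Condition on the transmitted codeword and apply Jensen's inequality to the other $N-1$, as in [12]. This gives

$$\mathbb E H_G(Z)\ge\mathbb E\left[-\log\left(\Pr(Z)+\frac{\Pr(Z|W)}N\right)\right]\ge\mathbb E\min\{\imath(Z),\log N+\imath(Z|W)\}-1.$$

One codeword changes $H_G(Z)$ by $O((L+\log N)/N)$. So w.h.p. this entropy is within $1$ of its mean for $\mu^\circ$ and for all $2^L$ point masses. The point masses, together with $H(Z)\le\sum_jH(Z_j)$, give (7). The action $\mu^\circ$, together with $H_G(Z|A)\le\log N$, gives (8). ■

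To evaluate these minima, note that if $\mathbb EX\le\mathbb EY$, then

$$\mathbb E\min\{X,Y\}=\mathbb EX-\mathbb E(X-Y)^+\ge\mathbb EX-\sqrt{\operatorname{Var}(X-Y)}. \tag{9}$$

The next lemma shows that a large codebook can be disguised as its base. It adapts the method of [10][11], in which a few heavy atoms hide the repetitions in a sample.

**Lemma 3:** Let $1\ll n\le2^L$ and $N\ge nL^5$. Let $G$ be a random codebook with base $\pi$ and Poisson$(N)$ size. For a fixed law $G_0$ and weight $\beta$, put

$$P=(1-\beta)G_0+\beta\pi,\qquad\tilde P=(1-\beta)G_0+\beta G.$$

Suppose that $G$ lies w.h.p. in a set $\mathcal G$ on which every action loses at least $\Delta$ against $P$ or against $\tilde P$. Then every rule using $n$ blocks loses at least $\Delta-O(1)$, with probability at least $1/2-o(1)$, against some law. This law is within total variation $1/L$ of $P$, or of some $\tilde P$ with $G\in\mathcal G$.

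*Proof:* Put $x_0=2n/N$. Markov's polynomial inequality states that $\max|p'|\le2L^2\max|p|$ on $[0,1]$ when $\deg p\le L$. So the functional $p\mapsto p(x_0)-p(0)$ on these polynomials has norm $O(L^{-3})$. By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported signed measure $\sigma^+-\sigma^-$ on $[0,1]$ of total variation $O(L^{-3})$. Hence $\nu'=\delta_0+\sigma^+$ and $\nu''=\delta_{x_0}+\sigma^-$ have the same moments of orders $0,\dots,L$.

For each of these two measures $\nu$, define

$$M=2n\,\nu(\{0\})\,\pi+\sum_ix_i\delta_{X_i}.$$

Here $(x_i)$ is a Poisson process on $(0,1]$ with intensity $2n\,\nu(dx)/x$, and the $X_i$ are independent draws from $\pi$. The part due to $\sigma^\pm$ has mean mass $O(nL^{-3})$. So w.h.p. the normalized $M$ is within $1/L$ of $\pi$ in the first case, and within $1/L$ of a copy of $G$ in the second.

A Poisson sample with intensity $M$ has at least $n$ points w.h.p. In random order, they are independent draws from the normalized $M$. Unconditionally, the sample consists of groups of $j\ge1$ equal points, with independent labels from $\pi$. The numbers of groups are independent Poisson variables with means

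$$\varphi_j=2n\int e^{-x}\frac{x^{j-1}}{j!}\,\nu(dx).$$

Expanding the exponential and cancelling the matched moments gives

$$\sum_j|\varphi_j'-\varphi_j''|\le O(n)\sum_{q>L}\frac{2^q}{q!}=o(1).$$

Thus the two sample laws are at total variation distance $o(1)$, and this remains true after mixing with $G_0$.

The event that the rule's output loses at least $\Delta$ against $P$ therefore has the same probability in both cases, up to $o(1)$. Either this event has probability at least $1/2$ in the first case, or its complement has probability at least $1/2-o(1)$ in the second. Averaging over $M$ and applying Lemma 1(c) completes the proof. ■

### 3.2. Arbitrary Opponent

We bound the loss of fictitious play, construct an opponent that attains the bound, and then convert loss into duration.

#### 1) Upper Bound on the Loss

**Proposition 1:** Let $\log L\ll k\ll L$ and $n\ge2^{L-k}$. Uniformly in $P$, w.h.p. the loss of fictitious play is at most $(\kappa+o(1))k^2/L$.

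*Proof:* Put $K=k+10\log L$, so that $K\sim k$. Call an output $z$ *light* for $a$ if $P_a(z)<2^{K-L}$, and *heavy* otherwise. By (5) and the Chernoff bound, w.h.p. every $a$ satisfies

$$\sum_{z\text{ heavy}}|\hat P_a(z)-P_a(z)|\le L^{-3},\qquad\hat P_a(z)\le2^{K-L+1}\ \text{ for light }z. \tag{10}$$

Let $\beta_a$ and $\hat\beta_a$ be the masses of the light outputs under $P_a$ and $\hat P_a$. They differ by at most $L^{-3}$.

Fix $\epsilon\in(0,1/8)$. Call $W$ *dense* if $|W|\ge(1/2-\epsilon)L$, and let $\beta$ be the probability of this event. W.h.p. the empirical values of $\beta$ and of all $w_j$ are accurate to within $L^{-3}$. Call $a$ *quiet* if $|a|\ge L-2K$. Counting outputs gives

$$\beta_a\le2^{-K}\ \text{ if }a\text{ is not quiet},\qquad\beta_a\le\beta+L^{-3}\ \text{ for all }a. \tag{11}$$

For the second bound, at most $2^{Lh(1/2-\epsilon)}$ outputs are not dense, and a dense output requires a dense $W$.

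Choose $B_\epsilon$ with $h(s)\le\epsilon+B_\epsilon(1-s)$ for all $s$, and let $\omega=\sum_jw_j\ge\beta L/4$. By Lemma 1(a), any action on quiet patterns has

$$U(\mu,\hat P)\le\omega/4+2B_{1/4}K+1,$$

whereas the uniform action obtains at least $\omega/2-1$. So there is an absolute constant $B$ such that, if $\omega>BK$, Lemma 1(d) gives the quiet patterns $\hat\mu$-mass at most $2^{-K}$. In that case (10), (11) and Lemma 1(c) bound the right side of (6) by $O(1/L)$.

Now assume $\omega\le BK$, so that $\beta=O(K/L)$. Let $T=\{j:w_j\ge\epsilon/B_\epsilon\}$, and let $S$ be its complement. Since $|T|=o(L)$, the empirical law of $W\cap T$ is w.h.p. within $L^{-3}$ of the true one. Write $u(a)=|T\setminus a|$. The constants in the terms $O(\epsilon K)$ below are absolute.

*Quiet patterns must send many ones in $T$.* Let $\mu$ be supported on quiet patterns with $u(a)\le u_0$. Use $wh(s)\le c(w)+\theta(1-s)$ on $T$, and $h(s)\le\epsilon+B_\epsilon(1-s)$ on $S$. This gives

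$$U(\mu,\hat P)\le\sum_{j\in T}c(w_j)+\theta u_0+O(\epsilon K).$$

Compare this with the product action that uses the optimal bias for each slot of $T$, and bias $2/5$ on $S$. Its utility is at least $I(A_T;Z_T)+I(A_S;Z_S)$. Given a dense block, the marginals on $S$ average at least $1/2-2\epsilon$. Lemma 1(a),(b) and the convexity of $R(2/5,\cdot)$ therefore give

$$C(\hat P)\ge\sum_{j\in T}c(w_j)+c_0\beta L-O(\epsilon K).$$

Take

$$u_0=c_0\beta L/\theta-B'\epsilon K \tag{12}$$

with a large absolute constant $B'$. By Lemma 1(d), the quiet patterns with $u(a)\le u_0$ have $\hat\mu$-mass at most $2^{-\epsilon K}\le L^{-3}$.

*Ones in $T$ limit the overestimate.* Under the action $\hat\mu$, write

$$I(A;Z)=I(A;Z_T)+I(A;Z_S|Z_T).$$

The first term differs by $O(L^{-2})$ between $P$ and $\hat P$. In the second term, condition on whether $Z$ is light for $A$. This event has probability $O(K/L)$ under both laws, so the conditioning costs $O((K/L)\log L)=o(K^2/L)$. By (10), the heavy contributions agree to within $O(L^{-2})$. The light contribution under $P$ is nonnegative.

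It remains to bound the light contribution under $\hat P$. Given $A=a$ and a light output, (10) gives

$$H(Z)\ge L-K-1+\log\hat\beta_a,\qquad H(Z_T)\le|a\cap T|.$$

Also $H(Z_S)\le|S|$ under any conditioning, and $|S|+|a\cap T|=L-u(a)$. The light contribution is therefore at most

$$\mathbb E_{\hat\mu}\left[\hat\beta_A\left(K+1-u(A)-\log\hat\beta_A\right)\right]\le\beta(K-u_0)^++o(K^2/L).$$

Here we used (11), the mass bound after (12), and Jensen's inequality for the logarithmic term. Finally,

$$\beta\left(K-\frac{c_0\beta L}\theta\right)\le\frac{\theta K^2}{4c_0L}=\frac{\kappa K^2}L.$$

By (6), the loss is at most $(\kappa+O(\epsilon)+o(1))K^2/L$. Let $\epsilon\to0$. ■

#### 2) A Matching Opponent

Our opponent mostly uses a code that can be cancelled if the user transmits in $O(k)$ slots and listens in the rest. Occasionally it sends pure noise, just often enough to make listening slightly suboptimal. In a finite sample, the noise looks like one more codebook that listening could cancel.

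**Proposition 2:** Let $n=2^{L-k}$ with $\sqrt L\ll k\ll L$, and put $\Gamma=\kappa k^2/L$.

(i) Against some opponent, fictitious play w.h.p. loses at least $(1-o(1))\Gamma$.

(ii) Every rule loses at least $(1/4-o(1))\Gamma$ against some opponent, with probability at least $1/2-o(1)$.

*Proof:* Let $(s_0,v)$ attain the maximum in (3). Then $s_0$ maximizes $vh(s)-\theta(1-s)$, and the maximum value is $c(v)$. Solving this gives

$$\tfrac12<s_0=\frac1{1+2^{-\theta/v}}=2^{-c(v)/v}\le2^{-1/2}.$$

Since $c(0.7)-c(0.65)=0.0502\ldots>0.05$, the convex function $c$ has slope greater than one on $[0.7,1]$. Hence $v\le0.7$, and so $s_0v<1/2$. Thus $h'(s_0)<0<h'(s_0v)$, and there is $\lambda\in(0,1)$ for which

$$\psi(s)=(1-\lambda)vh(s)+\lambda h(sv)$$

has its unique maximum at $s_0$.

*Construction.* Put $\eta=k/L$ and $\Lambda=\log(1/\eta)$. Then $1\ll\Lambda\le\frac12\log L$, and $k\eta\to\infty$. Split the slots into $T$, of size $m=\lceil k/(2-2s_0)\rceil$, and $S$, of size $\ell=L-m$. Set

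$$y_+=\eta\Lambda^{-1/2},\qquad y_-=\eta\Lambda^{-3/4},\qquad V_0=mvh(s_0).$$

These choices give

$$\ell y_\pm\ll k\ll\ell h(y_\pm),\qquad V_0-mc(v)=\theta k/2+O(1).$$

Let $G_\pm$ be random codebooks whose product bases have marginals $v$ on $T$ and $y_\pm$ on $S$. Their sizes, up to rounding, are given by

$$\log N_\pm=\ell h(y_\pm)+mh(s_0v)-V_0\pm k/\Lambda.$$

Let $\mu^\circ$ be the product action with marginals $s_0$ on $T$ and $1-y_-$ on $S$. Fix realizations of $G_\pm$ satisfying Lemma 2. With $\pi_0$ the uniform law, define

$$G_0=\lambda G_++(1-\lambda)G_-,\qquad P=(1-\beta)G_0+\beta\pi_0,\qquad0\le\beta\le\theta\eta/c_0.$$

In each use of (7) and (8) below, $X-Y$ in (9) is a constant plus independent terms of size $O(\log L)$, with total variance $O(k\log^2L)$. The error in (9) is therefore $o(k)$. By Bernstein's inequality [14], it is $o(1)$ when the means differ by at least $k/\log L$.

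*Bounds for the components.* For an action $\mu$, let $s$ be the average of $s_j$ on $T$, and $t$ the average of $1-s_j$ on $S$. Say that $a$ *decodes* $G_\pm$ if

$$|a\cap T|h(v)+|a\cap S|h(y_\pm)\ge\log N_\pm+k/\Lambda.$$

Lemma 1(a), (7) and concavity give the following. For every $\mu$,

$$U(\mu,G_\pm)\le mvh(s)+\ell y_\pm h(t)+1,\qquad U(\mu,\pi_0)\le mR(s,\tfrac12)+\ell t. \tag{13}$$

If every pattern in the support of $\mu$ decodes $G_\pm$, then

$$U(\mu,G_\pm)\le mh(sv)+\ell h((1-t)y_\pm)-\log N_\pm+O(1). \tag{14}$$

If none does, then

$$U(\mu,G_\pm)\le mc(v)+o(k). \tag{15}$$

It follows that $U(\mu,G_-)\le V_0+o(k)$ for every $\mu$. To see this, use Lemma 1(b) to split the patterns into three classes. Apply (15) to the nondecoding patterns, (13) to the decoding ones with $|a\cap T|\ge s_0m$, and (14) to the rest.

For fixed $\epsilon>0$, a pattern with at least $\epsilon L$ ones decodes neither codebook, because $Lh(y_\pm)\gg k$.

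*Listening actions.* Suppose that every pattern in the support of $\mu$ decodes $G_+$. Use convexity in $P$, with (14) for $G_+$ and (13) for $G_-$ and $\pi_0$.

The terms that depend on $s$ are $m[(1-\beta)\psi(s)+\beta R(s,1/2)]$. Their maximizer tends to $s_0$, so they exceed their value at $s_0$ by at most $o(m\eta)$.

For the terms that depend on $t$, use $h((1-t)y_+)-h(y_+)\le-ty_+h'(y_+)$, where $h'(y_+)\sim\Lambda$ and $\beta\ll y_+\Lambda$. These terms exceed their value at $t=0$ by at most

$$\ell y_-\max_t\left[h(t)-\tfrac13\lambda\Lambda^{5/4}t\right]=\ell y_-\log\left(1+2^{-\lambda\Lambda^{5/4}/3}\right)=o(k\eta).$$

Consequently,

$$U(\mu,P)\le\Phi+o(\Gamma),\qquad\Phi=(1-\beta)(V_0-\lambda k/\Lambda)+\beta mR(s_0,\tfrac12). \tag{16}$$

*Choice of $\beta$.* Let $\mathcal C=\{a:|a|\le L/2\}$, and let $V$ be the maximum of $U(\cdot,P)$ over actions on $\mathcal C$. Then

$$V=mc(v)+c_0\beta L+o(k).$$

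The upper bound follows from (15) and Lemma 1(a). For the lower bound, use the product action with the optimal Z-channel bias on $T$ and bias $2/5$ on $S$. It lies in $\mathcal C$ except with exponentially small probability.

Since $\Phi=V_0+o(k)$, we have $V-\Phi=c_0\beta L-\theta k/2+o(k)$. Both $V$ and $\Phi$ are continuous in $\beta$, and $\Gamma=o(k)$. So for any fixed $\phi\in(0,1)$ we can choose $\beta$ such that

$$V=\Phi+\phi\Gamma,\qquad\beta\sim\frac{\theta\eta}{2c_0},\qquad\frac{\beta k}2\sim\Gamma. \tag{17}$$

Consider the remaining patterns, which lie outside $\mathcal C$ and do not decode $G_+$. Actions on those with fewer than $\epsilon L$ ones obtain at most

$$\lambda mc(v)+(1-\lambda)V_0+\epsilon\beta L+o(k).$$

Actions on the others obtain at most $mc(v)+\beta LR(1/2,1/2)+o(k)$. For small fixed $\epsilon$, both values are $V_0-\Omega(k)$, since $R(1/2,1/2)<c_0$. Hence (16) holds for every action supported outside $\mathcal C$. By Lemma 1(b), every action satisfies

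$$C(P)-U(\mu,P)\ge(1-\mu(\mathcal C))\,\phi\Gamma-o(\Gamma). \tag{18}$$

*Replacing the noise by a codebook.* Let $G_*$ be a random codebook with base $\pi_0$ and size $N$, where $\log N=L-k+O(\log L)$. Put $\tilde P=(1-\beta)G_0+\beta G_*$. We evaluate $\mu^\circ$ by (8).

For $G_\pm$, the two means in (8) are $V_0\mp k/\Lambda+o(k\eta)$ and $V_0+o(k\eta)$. This holds because $\ell y_-h(y_\pm)$ and $\ell y_\pm h(y_-)$ are $o(k\eta)$. Thus

$$U(\mu^\circ,G_+)\ge V_0-k/\Lambda-o(\Gamma),\qquad U(\mu^\circ,G_-)\ge V_0-o(\Gamma).$$

For $G_*$, the second mean is at least $\ell h(y_-)/2\gg k$. The first is

$$mh(s_0/2)+\ell h\!\left(\tfrac{1-y_-}2\right)-\log N=mR(s_0,\tfrac12)+k/2+o(k).$$

Lemma 1(b) and (17) now give, w.h.p.,

$$C(\tilde P)\ge\Phi+\Gamma-o(\Gamma).$$

By (5), for every $a\in\mathcal C$ the laws of $W\cap a$ under $G_*$ and $\pi_0$ are within $L^{-3}$. So actions on $\mathcal C$ obtain at most $V+o(1)$ against $\tilde P$. By Lemma 1(b), every action satisfies

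$$C(\tilde P)-U(\mu,\tilde P)\ge\mu(\mathcal C)(1-\phi)\Gamma-o(\Gamma). \tag{19}$$

For (i), let the true law be $P$. The observed noise blocks form a codebook $G_*$ of size $(1+o(1))\beta n$. Since $G_0$ has $2^{o(L)}$ atoms, $\hat P$ is w.h.p. within $1/L$ of $\tilde P$. Thus $\hat\mu$ loses $O(1)$ against $\tilde P$, and (19) gives $\hat\mu(\mathcal C)=o(1)$. Apply (18), and let $\phi\to1$ sufficiently slowly.

For (ii), take $\phi=1/2$ and let $G_*$ have Poisson$(nL^5)$ size. By (18) and (19), every action loses at least $(1/4-o(1))\Gamma$ against $P$ or $\tilde P$. Apply Lemma 3. ■

#### 3) Minimum Learning Duration

**Theorem 1:** Fix $\delta\in(0,1/2)$. If $1\ll\Delta\ll L$, then

$$\log n_{\rm FP}=L-(\gamma+o(1))\sqrt{L\Delta},$$

$$L-(2\gamma+o(1))\sqrt{L\Delta}\le\log n_{\rm opt}\le\log n_{\rm FP}.$$

If $\Delta>0$ is fixed, then $\log n_{\rm FP}$ and $\log n_{\rm opt}$ are both $L-\Theta(\sqrt L)$.

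*Proof:* Proposition 1 with $k=(\gamma-\epsilon)\sqrt{L\Delta}$ gives the upper bounds in both regimes.

Let $1\ll\Delta\ll L$. Proposition 2(ii) with $k=(2\gamma+\epsilon)\sqrt{L\Delta}$ gives the lower bound on $n_{\rm opt}$, because a rule may ignore observations. Therefore $k=L-\log n_{\rm FP}$ is of order $\sqrt{L\Delta}$. Proposition 2(i) applies at this $k$ and gives $\kappa k^2/L\le(1+o(1))\Delta$.

Finally, let $\Delta$ be fixed, and suppose that $L-\log n_{\rm opt}\gg\sqrt L$ along a subsequence. Choose $k\le L-\log n_{\rm opt}$ with $\sqrt L\ll k\ll L$. Proposition 2(ii) then forces an unbounded loss, a contradiction. ■

*Remark 1:* The loss $k^2/L$ is a product of two factors. Only nearly silent patterns can see the part of the opponent's law that remains unlearned, and they carry $O(k)$ uncertain bits on that part. Such patterns are competitive only if that part has probability $O(k/L)$.

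*Remark 2:* Transmitting during the learning phase cannot improve $n_{\rm opt}$, since every resulting observation can be simulated from $W$.

### 3.3. Opponent That Looks Bernoulli

The opponent above has very uneven marginals. We now consider opponents whose low-order statistics resemble a pure action in the model of [1]. Fix $w\in(0,1)$, and let $\mathcal P_w$ consist of the laws with

$$|\Pr(j\in W)-w|\le2/L,\qquad|\Pr(i,j\in W)-w^2|\le2/L\quad\text{for all }i\ne j.$$

Let $\bar s\in(1/2,1)$ solve $wh(\bar s)=c(w)$, and define

$$s^*=\min\{\bar s,1/(2w)\},\qquad\rho^*=s^*h(w). \tag{20}$$

**Theorem 2:** Fix $\rho>0$ and let $n=\lceil2^{\rho L}\rceil$.

(i) If $\rho>\rho^*$, then w.h.p. fictitious play loses $o(L)$, uniformly over $\mathcal P_w$.

(ii) If $\rho<\rho^*$, there is $b>0$ such that every rule loses at least $bL$ against some $P\in\mathcal P_w$, with probability at least $1/2-o(1)$.

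*Proof of (i):* Choose $\epsilon>0$ with $(s^*+\epsilon)h(w)<\rho$. Call $a$ *large* if $|a|>(s^*+\epsilon)L$. W.h.p. the marginals of $\hat P$ are $w+O(1/L)$.

We first show that any action $\mu$ on large patterns loses $\Omega(L)$ against $\hat P$. If $s^*=\bar s$, Lemma 1(a) gives

$$U(\mu,\hat P)\le Lwh(\bar s+\epsilon)+O(1),\qquad C(\hat P)\ge Lc(w)-o(L),$$

which proves the claim.

If $s^*=1/(2w)$, then $z=\mathbb E|Z|/L$ exceeds $1/2$ by a constant. Form $A'$ by keeping each element of $A$ independently with probability $1/(2z)$, and let $Z'=A'\cap W$. This thinning maps the Bernoulli$(z)$ product law to the uniform law. Data processing for relative entropy gives

$$L-H(Z')\le Lh(z)-H(Z).$$

Also $H(Z'|A')\le H(Z|A)$, because $H(W\cap a)$ increases with $a$. So thinning gains at least $L(1-h(z))$, which proves the claim in this case too.

By Lemma 1(d), $\hat\mu$ gives the large patterns exponentially small mass. For any other pattern, $|W\cap a|$ has mean $w|a|+O(1)$ and variance $O(L)$. By Chebyshev's inequality, $P_a$ puts mass $1-o(1)$ on at most $2^{|a|h(w)+o(L)}$ outputs. By (5), $\hat P_a$ and $P_a$ are uniformly within $o(1)$ in total variation. Lemma 1(c) and (6) finish the proof. ■

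*Proof of (ii):* Let $\pi$ be the Bernoulli$(w)$ product law. Define

$$F_r(s)=\max\left\{R(s,w),\ \min\{wh(s),\ h(sw)-r\}\right\},$$

the familiar choice between treating interference as noise and decoding it [4]. Consider a random codebook with base $\pi$ and size $2^{rL+o(L)}$. By Lemmas 1(a) and 2 and by (9), w.h.p. every action on patterns of size $sL$ obtains at most $LF_r(s)+o(L)$. For fixed $s$, the Bernoulli$(s)$ action attains this value up to $o(L)$. The same statements hold for $\pi$ itself, with $R(\cdot,w)$ in place of $F_r$.

Now take a fixed finite mixture of such laws, and let $f$ be the corresponding mixture of these functions. Splitting patterns by size and using Lemma 1(b), we obtain

$$\text{loss of }\mu\ \ge\ L\,\mathbb E_\mu\left[\max f-f(|A|/L)\right]-o(L). \tag{21}$$

Let $s_w$ be the unique maximizer of $R(\cdot,w)$. We have $s_w<s^*$, because $wh(s_w)>c(w)$ and $\partial_sR<0$ at $sw=1/2$. Choose $r_1$ with

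$$\max\{\rho,\ s_wh(w)\}<r_1<s^*h(w).$$

Then $F_{r_1}(s_w)=c(w)$, while $F_{r_1}>R(\cdot,w)$ near $s^*$.

For small $\epsilon>0$, put $r_0=h(s^*w)-c(w)-\epsilon$, which is positive. Let

$$\mathcal S=\left\{s:\min\{wh(s),\ h(sw)-r_0\}\ge c(w)\right\}.$$

On $[0,\bar s]$, the function $h(sw)$ is uniquely maximized at $s^*$. So $\mathcal S$ shrinks to $\{s^*\}$ as $\epsilon\to0$. Points just below $s^*$ show that $\max_{\mathcal S}F_{r_0}>c(w)$. Fix $\epsilon$ and $g>0$ so small that, on $\mathcal S$,

$$F_{r_1}-R(\cdot,w)\ge g,\qquad R(\cdot,w)\le c(w)-g.$$

Consider the two functions

$$f_0=(1-\beta)F_{r_0}+\beta R(\cdot,w),\qquad f_1=(1-\beta)F_{r_0}+\beta F_{r_1}.$$

By continuity, some $\beta\in(0,1)$ satisfies $\max_{\mathcal S}f_0=c(w)-\beta g/2$. Then $f_0$ has the unique maximizer $s_w$, whereas

$$\max f_1\ge c(w)+\beta g/2>f_1(s_w).$$

The two functions have no common maximizer. By compactness,

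$$(\max f_0-f_0)+(\max f_1-f_1)\ge4b$$

everywhere, for some $b>0$.

Fix a typical codebook $G_0$ of rate $r_0$, and let $G$ have Poisson$(2^{r_1L})$ size. By (21), w.h.p. every action loses at least $(2b-o(1))L$ against $(1-\beta)G_0+\beta\pi$ or against $(1-\beta)G_0+\beta G$. Apply Lemma 3. The law it supplies belongs to $\mathcal P_w$ by the marginal bounds of Lemma 2. ■

## 4. NUMERICAL RESULTS

The values in this section are evaluations of the formulas above. Maximizing over $s$ in (3) gives

$$\theta=\max_{0<w\le1}\left[-w\log\left(2^{c(w)/w}-1\right)\right].$$

Numerically, $\theta\approx0.4455$, attained near $w=0.645$ and $s=0.617$. Hence $\kappa\approx0.346$ and $\gamma\approx1.70$.

Table I lists the thresholds of Theorem 2. Each is smaller than $h(w)$, the exponent of the number of typical blocks.

| $w$ | 0.25 | 0.50 | 0.75 |
|---|---|---|---|
| $s^*$ | 0.862 | 0.836 | 0.667 |
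| $\rho^*$ | 0.699 | 0.836 | 0.541 |
| $h(w)$ | 0.811 | 1.000 | 0.811 |

Table I. Learning exponents for opponents that look Bernoulli

Below the threshold, fictitious play can do worse than not learning at all. Let the opponent send independent fair bits, and let $n=\lceil2^{0.65L}\rceil$. Then $\hat P$ is a random codebook of rate $0.65$. We have $F_{0.65}(0.83)>0.328$, while $F_{0.65}(s)<0.327$ for $s\le0.82$. By (21), $\hat\mu$ is w.h.p. concentrated on patterns with more than $0.82L$ zeros. Its true rate per slot is therefore at most $R(0.82,1/2)+o(1)$, which is below $0.16$. The uniform action obtains $0.311$ without any observations.

## 5. CONCLUSIONS

We determined how long fictitious play must observe an arbitrary block-coded opponent on the OR channel. For a fixed outage probability below $1/2$ and $1\ll\Delta\ll L$, the worst-case duration is $2^{L-(\gamma+o(1))\sqrt{L\Delta}}$. For opponents that look Bernoulli, a loss of $o(L)$ has the sharp threshold exponent $s^*h(w)$, which fictitious play attains. Against arbitrary opponents, we placed the constant of the best rule between $\gamma$ and $2\gamma$. Its exact value remains open.

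## 6. REFERENCES

[1] Y. Su and M. van der Schaar, "How much learning is sufficient in interference games?", Electrical Engineering Department, UCLA.

[2] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, Wiley, 1951.

[3] R. A. Berry and D. N. C. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 68, pp. 1886–1921, 2022.

[6] M. A. Tope and J. M. Morris, "A PAC-bound on the channel capacity of an observed discrete memoryless channel," *Proc. CISS*, 2021.

[7] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204, 2024.

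[8] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[9] G. Valiant and P. Valiant, "Estimating the unseen: Improved estimators for entropy and other properties," *J. ACM*, vol. 64, no. 6, 2017.

[10] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3702–3720, 2016.

[11] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[12] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
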